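\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{The price of finite switching memory in affine control of Markov jump linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Affine policies in purified outputs make the constrained control of a Markov jump linear system a convex problem. To keep its size polynomial in the horizon $N$, Kotsalis and Lan let the gains depend only on the current mode and the $T$ preceding ones. We quantify the cost of this restriction for time-invariant plants with positive initial and transition probabilities.

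Suppose that the state matrices have no nontrivial common invariant subspace, and that no feedback gives all modes a common eigenpair. Then, up to a factor polynomial in $N$, the mean square of the terminal state is at least $\lambda_T\rho^{N-T}$. Here $\rho$ is the open-loop mean-square growth rate, and $\lambda_T$ is the least mean square that $T$ steps of unrestricted control achieve from a unit vector. Memory $o(N)$ therefore leaves the growth rate unchanged. An unstable plant of this kind requires exponentially many design parameters, even when a static state feedback stabilizes it.

With $m$ modes, $n$ states and $n_u$ inputs, the hypotheses hold generically if $m(n-n_u)>n$, and the conclusion fails on an open set otherwise. In the first regime, gains of degree $o(N)$ in the mode indicators generically cannot lower the growth rate either. If in addition the state is observed without disturbances and $m-1$ does not divide $n_u$, the optimal value for memory $T$ is generically $\rho^{N-T}\rho_*^{T}$ up to a polynomial factor, where $\rho_*$ is the optimal closed-loop rate.
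\end{abstract}

\section{Introduction}

We study finite-horizon control of a linear system whose matrices are selected by an observed Markov chain. The designer must keep quadratic functions of the trajectory small on average, for all disturbances in a given set. If the control is affine in the \emph{purified outputs} of \cite{bbn}, the trajectory is affine in the gains and the design problem is convex. Under switching, however, the gains are functions of the mode history, and there are exponentially many histories. We ask how much of the history can be discarded.

The closest work is that of Kotsalis and Lan \cite{kl}. They retain a window of $T+1$ modes and obtain, for fixed $T$, a semidefinite program of polynomial size. They prove that purified-output and ordinary output-based policies are equivalent when $T=N-1$, and remark that the two classes generally differ for smaller $T$. They do not estimate the difference. The later paper \cite{kln} treats systems without switching. Padmanabhan, Aspeel, Ozay and Ornik \cite{paoo} give a related convex formulation with full mode histories, and propose forgetting as a way to reduce its size.

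There are reasons to expect a short window to be enough. Mean-square stabilization by state feedback needs only the current mode \cite{costa}. Finitely many past modes suffice for uniform stabilization by dynamic output feedback \cite{ld}; see also \cite{lima} on removing memory from state feedback. We show that this expectation fails for purified outputs. For a generic plant with few inputs, each step of switching memory buys at most one step of feedback, and during the other $N-T$ steps the state grows at the open-loop rate. The loss is exponential and is measured against other linear controllers. This distinguishes it from the known gaps between affine and nonlinear decision rules, such as \cite{bg}. We also show that a polynomial hierarchy in the spirit of \cite{bip}, applied to the mode indicators, does not remove the loss.

The reason is that feedback changes every factor in a product of matrices, whereas a purified-output policy adds a sum of local corrections to the open-loop product. The same distinction explains why truncated configuration interaction fails for large systems in quantum chemistry \cite{bm}. Our proofs use the invariant subspace recursion of geometric control \cite{wonham}, a perturbation device from nonlinear Perron--Frobenius theory \cite{ln}, and a truncated expansion reminiscent of approximate inclusion--exclusion \cite{linial}. The dimension count for assigning a common eigenvector by feedback appears in the work of Haimovich and Braslavsky \cite{hb}.

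Section 2 fixes notation. Section 3 formulates the problem and lists the contributions. Section 4 contains the theorems, Section 5 two examples, and Section 6 a summary. Algebraic proofs are collected in the appendices.

\section{Notation}

The Euclidean norm is $|\cdot|$, and the Frobenius norm is $|\cdot|_F$. For a random vector, $\|f\|=(\E|f|^2)^{1/2}$. The range of a matrix $B$, over $\R$ or $\mathbb{C}$ as appropriate, is $\im B$. The standard basis vectors are $e_1,e_2,\dots$.

Constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on the state matrices, the input matrices and the law of the chain, unless stated otherwise. The same holds for the constant $c\in(0,1]$, whose value may change between occurrences. For symmetric matrices these relations refer to the semidefinite order. For random vectors, $O(\cdot)$ refers to $\|\cdot\|$.

A \emph{plant} is a tuple $(A_j,B_j)_{j=1}^m$ with $A_j\in\R^{n\times n}$ and $B_j\in\R^{n\times n_u}$. A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial in their entries. Statements about generic plants or open sets of plants assume $1\le n_u<n$.

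\section{Problem Statement}

\subsection{System}

We take the time-invariant case of the model in \cite{kl}:
\begin{equation}\label{sys}
x_0=z+s_0,\qquad x_{t+1}=A_{\theta_t}x_t+B_{\theta_t}u_t+\sigma_t,\qquad y_t=C_{\theta_t}x_t+\nu_t,
\end{equation}
for $0\le t<N$. The observed mode $\theta_t$ is a Markov chain on $\OO=\{1,\dots,m\}$, $m\ge2$, with initial law $\pi$ and transition probabilities $P_{ji}=\Pr[\theta_{t+1}=j\mid\theta_t=i]$. Throughout,
\[
\pi_j\ge p,\qquad P_{ji}\ge p\qquad\text{for some }p>0.
\]
The vector $z$ is deterministic. The terms $\sigma_t,\nu_t$ combine set-bounded disturbances and Gaussian noise. The vector $s_0\sim\mathcal N(0,\Sigma_0)$, with $\Sigma_0\succ0$, is independent of the modes and the noise. We say that \emph{the state is observed} if all $C_j=I$.

Put $\Gamma(t,s)=A_{\theta_{t-1}}\cdots A_{\theta_s}$, with $\Gamma(s,s)=I$. The open-loop mean-square growth rate $\rho$ is the spectral radius of the operator
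\[
\mathcal L(Q)_i=\sum_jP_{ji}A_j^\T Q_jA_j
\]
on $m$-tuples of symmetric matrices. We use two hypotheses on the plant.
\begin{itemize}
\item[(I)] No subspace of $\R^n$ other than $0$ and $\R^n$ is invariant under all $A_j$.
\item[(H)] There are no $\mu\in\mathbb C$ and nonzero $x\in\mathbb C^n$ with $(A_j-\mu I)x\in\im B_j$ for all $j$.
\end{itemize}
Condition (H) is a Hautus-type test. It says that no complex gains $K_j$ give the matrices $A_j+B_jK_j$ a common eigenvector with a common eigenvalue.

\subsection{Affine control laws in purified outputs}

The purified output $v_t$ is $y_t$ minus the output of an undisturbed copy of \eqref{sys} that starts at zero and receives the same modes and controls. Equivalently,
\[
\delta_0=x_0,\qquad \delta_{t+1}=A_{\theta_t}\delta_t+\sigma_t,\qquad v_t=C_{\theta_t}\delta_t+\nu_t .
\]
A purified-output-based (POB) policy has the form
\begin{equation}\label{pob}
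u_t=h_t+\sum_{i=0}^tH_i^tv_i,
\end{equation}
where $h_t$ and $H_i^t$ are functions of $\theta_0,\dots,\theta_t$. It has \emph{switching memory} $T$, $0\le T<N$, if these functions depend only on $\theta_{\max(0,t-T)},\dots,\theta_t$. All past purified outputs remain available. This class has at least $m^{T+1}$ parameters.

\subsection{Performance specification}

Consider the specification $\E|x_N|^2\le\gamma$. Under \eqref{pob}, $x_N$ equals $\Phi_Ns_0$ plus terms not involving $s_0$, where
\begin{equation}\label{phi}
\Phi_N=\Gamma(N,0)+\sum_{0\le i\le t<N}\Gamma(N,t+1)B_{\theta_t}H_i^tC_{\theta_i}\Gamma(i,0).
\end{equation}
Hence $\E|x_N|^2\ge\lambda_{\min}(\Sigma_0)\,\E|\Phi_N|_F^2$ for every set-bounded disturbance. Define
\[
J_T(N)=\inf\{\E|\Phi_N|_F^2:\ \text{POB policies with switching memory }T\}.
\]
This is the optimal value of the undisturbed problem with $x_0\sim\mathcal N(0,I)$. A lower bound on it applies to every uncertainty set and noise level, and to every cost that dominates a multiple of $|x_N|^2$. From now on we therefore set $z$, $\sigma_t$, $\nu_t$ and $h_t$ to zero.

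For comparison, let $V_k(x)$ be the minimum of $\E|x_k|^2$ from $x_0=x$ over all \emph{causal} inputs, that is, with $u_t$ an arbitrary function of $\theta_0,\dots,\theta_t$. This is a quadratic form, given by the coupled Riccati recursion. Let $\lambda_k$ and $\Lambda_k$ be its smallest and largest eigenvalues.

\subsection{Contributions}

Under (I) and (H), Theorem \ref{main} bounds $J_T(N)$ below by $\lambda_T\rho^{N-T}$, up to a polynomial factor. With the state observed, it also gives the upper bound $O(\Lambda_T\rho^{N-T})$. Proposition \ref{generic} shows that $m(n-n_u)>n$ is exactly the range of dimensions in which the obstruction is generic. In that range, when $m-1$ does not divide $n_u$, Theorem \ref{exact} shows that the two bounds generically match and determines the memory needed to $O(\log N)$. Theorem \ref{degree} extends the generic obstruction from windows to gains of low degree.

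These bounds concern the class of policies. No improvement of the semidefinite relaxation in \cite{kl} can avoid them.

\section{Lower bounds}

Two consequences of $p>0$ will be used repeatedly. First, both the marginal law of $\theta_s$ and its law given earlier modes have all entries at least $p$. Replacing $\pi$ by such a law changes the expectation of a nonnegative function by a factor in $[p,1/p]$. Second, if $f$ depends on $x_0,\theta_0,\dots,\theta_t$, then fixing the last $k$ of these modes at given values increases $\|f\|$ by a factor of at most $p^{-k/2}$. We call this operation \emph{freezing}.

The following estimates are proved in Appendix A1.

\begin{proposition}\label{basic}
Assume (I) and (H). Then $\rho>0$, and the following hold.
\begin{itemize}
\item[(a)] $\E[\Gamma(k,0)^\T\Gamma(k,0)]\asymp\rho^kI$ and $\E[\Gamma(k,0)\Gamma(k,0)^\T]\asymp\rho^kI$.
\item[(b)] There are matrices $Y_j$ and $Y_{k,j}$ with $Y_jB_j=0$ and $Y_{k,j}B_j=0$ such that $\sum_jY_jA_j=I$ and, for all $w_0,\dots,w_n\in\R^n$,
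\begin{equation}\label{bezout}
w_0=\sum_{k=0}^{n-1}\sum_jY_{k,j}(A_jw_k-w_{k+1}).
\end{equation}
\item[(c)] Every trajectory under a causal input satisfies
\begin{equation}\label{back}
x_s=\sum_jY_j\,x_{s+1}|_{\theta_s=j},\qquad \|x_s\|\lesssim\|x_{s+1}\|.
\end{equation}
Moreover, $c^k\le\lambda_k\le\Lambda_k\lesssim\rho^k$.
\item[(d)] If $x_0$ is deterministic and a causal input vanishes from time $T$ on, then $\E|x_k|^2\gtrsim\lambda_T\rho^{k-T}|x_0|^2$ for all $k\ge0$.
\end{itemize}
\end{proposition}

\begin{theorem}\label{main}
Assume (I) and (H). For all output matrices $C_j$ and all $0\le T<N$,
\[
J_T(N)\gtrsim N^{-2n^2}\lambda_T\,\rho^{N-T}.
\]
If the state is observed, then also $J_T(N)\lesssim\Lambda_T\,\rho^{N-T}$.
\end{theorem}

\begin{proof}
For the upper bound, apply the input that attains $V_T$ during the first $T$ steps, and zero afterwards. This input is linear in $v_0=x_0$, and its gains involve only modes inside the window. Proposition \ref{basic}(a) gives the bound.

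For the lower bound, fix a policy with memory $T$, let $x_0\sim\mathcal N(0,I)$, and define $\varepsilon\ge0$ by
\[
\|x_N\|^2=\varepsilon^2\lambda_T\rho^{N-T}.
\]
We must show that $\varepsilon\gtrsim N^{-n^2}$. Let $\mathcal G_s$ be the space of scalar random variables spanned by the coordinates of $x_0$ and of $\mathbf 1[\theta_i=j]\,\delta_i$, for $i<s$ and $j\in\OO$. It contains the coordinates of $\delta_s$, and those of $v_i$ for $i<s$.

\medskip\noindent\textbf{Step 1.} \emph{For $0\le s\le N$ there is $\xi_s\in\mathcal G_s^n$ with $x_s=\xi_s+O(\varepsilon\rho^{s/2})$.}

For $s=N$ take $\xi_N=0$ and use $\lambda_T\lesssim\rho^T$. For $s<N$, call $(x_0,\theta_0,\dots,\theta_{s-1})$ the past and $(\theta_s,\dots,\theta_{N-1})$ the future. For each fixed future, a random variable $f$ is a function of the past. Subtract from that function its orthogonal projection onto $\mathcal G_s$, taken with respect to the marginal law of the past. Call the result $Rf$, and apply $R$ to vectors coordinatewise.

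The operator $R$ commutes with multiplication by functions of the future, so
\[
Rx_{t+1}=A_{\theta_t}Rx_t+B_{\theta_t}Ru_t,\qquad t\ge s.
\]
Here $Rx_s$ depends only on the past, and $Ru_t$ does not involve modes after $\theta_t$. For a fixed future, every $v_i$ has its coordinates in $\mathcal G_s$; for $i\ge s$ this is because $v_i=C_{\theta_i}\Gamma(i,s)\delta_s$. When $t\ge s+T$, the gains at time $t$ depend only on the future. Therefore $Ru_t=0$ for $t\ge s+T$.

Let $\E'$ denote expectation when the past and the future are made independent, each keeping its marginal law. By the Markov property, the density of the true law with respect to this one is at least $p$. Under $\E'$ the operator $R$ is an orthogonal projection. Conditioning on the past and applying Proposition \ref{basic}(d) from time $s$, we get
\[
\|x_N\|^2\ge p\,\E'|x_N|^2\ge p\,\E'|Rx_N|^2\gtrsim\lambda_T\rho^{N-s-T}\|Rx_s\|^2 .
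\]
Thus $\xi_s=x_s-Rx_s$ has the required property.

\medskip\noindent\textbf{Step 2.} \emph{There are deterministic matrices $X_s$, with $X_0=I$ and $X_N=0$, such that $x_s=X_s\delta_s+O(\varepsilon\rho^{s/2})$.}

The case $s=0$ is clear. If $s\ge1$ and $s>N-n$, take $X_s=0$ and apply \eqref{back} at most $n$ times. Suppose now that $1\le s\le N-n$. Separate the generators of $\mathcal G_{s+k}$ with $i\ge s$ from the others, and write
\[
\xi_{s+k}=w_k+M_k\delta_s,\qquad 0\le k\le n.
\]
Here $w_k\in\mathcal G_s^n$, $w_0=\xi_s$, and $M_k$ is a matrix function of $\theta_s,\dots,\theta_{s+k-1}$.

Freeze $\theta_s=\dots=\theta_{s+n-1}=j$. This leaves the $w_k$ and $\delta_s$ unchanged and makes each $M_k$ constant. Along the frozen path, $A_jx_{s+k}-x_{s+k+1}\in\im B_j$. By Step 1 there are thus constant matrices $M_{k,j}$ with
\[
Y_{k,j}(A_jw_k-w_{k+1})=M_{k,j}\delta_s+O(\varepsilon\rho^{s/2}).
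\]
Summing over $k$ and $j$ and using \eqref{bezout} proves the claim, with $X_s=\sum_{k,j}M_{k,j}$.

\medskip\noindent\textbf{Step 3.} Define a linear operator on $n\times n$ matrices by $\mathcal T(X)=\sum_jY_jXA_j$. Substituting Step 2 into the identity in \eqref{back} gives
\[
(X_s-\mathcal TX_{s+1})\,\delta_s=O(\varepsilon\rho^{s/2}).
\]
Since $\E[\delta_s\delta_s^\T]\gtrsim\rho^sI$, it follows that $|X_s-\mathcal TX_{s+1}|_F\lesssim\varepsilon$. Telescoping yields
\[
I=\sum_{s=0}^{N-1}\mathcal T^s(X_s-\mathcal TX_{s+1}).
\]
Now $\mathcal T(I)=I$. Let $\Pi$ be the spectral projector of $\mathcal T$ for the eigenvalue $1$. Then $\Pi(I)=I$, and by the Jordan form $\Pi\mathcal T^s$ has norm $O((s+1)^{n^2-1})$. Applying $\Pi$ to the last display gives $1\lesssim\varepsilon N^{n^2}$.
\end{proof}

Because $\lambda_T\ge c^T$ and the zero policy is always available, the theorem implies, under (I) and (H),
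\begin{equation}\label{rate}
\lim_{N\to\infty}J_{T(N)}(N)^{1/N}=\rho\qquad\text{whenever }T(N)=o(N).
\end{equation}
If $\rho>1$, keeping $J_T(N)$ bounded forces $T\ge aN$ for some $a>0$ and all large $N$. The design problem then has at least $m^{aN}$ variables.

One can avoid the growth by closing a loop $u=K_\theta x+u'$ before purifying. Condition (H) is unaffected. If the matrices $A_j+B_jK_j$ satisfy (I), then \eqref{rate} applies to them. The exponential rate is thus fixed by the preliminary gain, and optimization with sublinear memory cannot improve it.

\subsection{Generic plants}

\begin{proposition}\label{generic}
\begin{itemize}
\item[(a)] If $m(n-n_u)>n$, a generic plant satisfies (I) and (H).
\item[(b)] If $m(n-n_u)\le n$, there is a nonempty open set of plants with $\rho>1$ for which $J_0(N)\le n\,4^{-N}$ when the state is observed.
\end{itemize}
\end{proposition}

\begin{proof}
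Part (a) is proved in Appendix A2. For (b), choose $B_j$ with orthonormal columns so that the subspaces $(\im B_j)^\perp$ are linearly independent. Put $A_j=aB_jB_j^\T$ with $pa^2>1$. The constant mode path shows that $\rho\ge pa^2>1$.

Near this plant, choose continuously $(n-n_u)\times n$ matrices $N_j$ with kernel $\im B_j$. The stacked matrix $[N_1;\dots;N_m]$ has full row rank. The equations $N_jZ=N_jA_j$, $j\in\OO$, therefore have a solution $Z$ that depends continuously on the plant and vanishes at the chosen one. On a neighbourhood, $\rho>1$ and $Z$ has operator norm at most $1/2$. With $B_j^+$ a left inverse of $B_j$, the memory-zero policy $u_t=B_{\theta_t}^+(Z-A_{\theta_t})Z^tv_0$ gives $x_t=Z^tx_0$.
\end{proof}

In every dimension, the plants near $A_j=aB_jB_j^\T$ are unstable and are stabilized by the static feedback $u_t=-aB_{\theta_t}^\T x_t$. So if $m(n-n_u)>n$, there is an open set on which almost every plant shows an exponential gap between output-based policies of memory zero and POB policies of memory $o(N)$.

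\subsection{The exact exponent}

\begin{theorem}\label{exact}
Suppose that $m(n-n_u)>n$, that $m-1$ does not divide $n_u$, and that the state is observed. For a generic plant there is $\rho_*\in(0,\rho]$ with $V_k(x)\asymp\rho_*^k|x|^2$. This rate is attained by a static mode-dependent state feedback, and for $0\le T<N$,
\[
N^{-2n^2}\rho^{N-T}\rho_*^T\ \lesssim\ J_T(N)\ \lesssim\ \rho^{N-T}\rho_*^T .
\]
If $\rho_*<1<\rho$ and $\gamma>0$ is fixed, then as $N\to\infty$ the least $T$ with $J_T(N)\le\gamma$ is
\[
\frac{\log\rho}{\log\rho-\log\rho_*}\,N+O(\log N).
\]
\end{theorem}

The conditions on the dimensions hold, for example, whenever $n_u=1$, $n\ge2$ and $m\ge3$.

\begin{proof}
For $Q\succ0$ define $\mathcal S_j(Q)$ by $x^\T\mathcal S_j(Q)x=\min_u(x+B_ju)^\T Q(x+B_ju)$. On positive definite tuples put
\[
\mathcal R(Q)_i=\sum_jP_{ji}A_j^\T\mathcal S_j(Q_j)A_j .
\]
This map is continuous, monotone and positively homogeneous. By dynamic programming, $V_k(x)\asymp x^\T\mathcal R^k(I,\dots,I)_ix$.

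Appendix A3 shows that, for a generic plant, $\mathcal R(Q)=\rho_*Q$ for some $\rho_*>0$ and some positive definite tuple $Q$. Monotonicity and homogeneity then give $V_k(x)\asymp\rho_*^k|x|^2$. The minimizers in the definition of $\mathcal R(Q)$ form a static feedback with rate $\rho_*$. Finally, $\lambda_T\asymp\Lambda_T\asymp\rho_*^T$, so Theorem \ref{main} gives the two bounds. Taking logarithms gives the last assertion.
\end{proof}

\subsection{Gains of low degree}

A window is only one way to compress the history. Say that a POB policy has \emph{degree} $d$ if each $H_i^t$ is a sum of functions that each depend on at most $d$ of the modes $\theta_0,\dots,\theta_t$, in arbitrary positions. This covers polynomials of degree $d$ in the mode indicators. It also covers switching memory $d-1$.

We use two spaces of functions $\OO^L\to\R^n$. The space $\mathcal C_L$ consists of the states $x_L$ produced from $x_0=0$ by causal inputs. The space $\mathcal A_L$ consists of the functions whose coordinates are linear combinations of the constant $1$ and the entries of $\Gamma(L,0)$. The next statement is proved in Appendix A2.

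\begin{proposition}\label{rigid}
If $m(n-n_u)>n$, a generic plant satisfies $\mathcal A_L\cap\mathcal C_L=\{0\}$ for all $L\ge3n-1$.
\end{proposition}

\begin{theorem}\label{degree}
Let $m(n-n_u)>n$. For a generic plant and every $\eta\in(0,\rho)$ there is $K\ge1$ such that, for all $N$, $d$ and output matrices $C_j$, every POB policy of degree $d$ satisfies
\[
\E|\Phi_N|_F^2\ge K^{-(d+1)}(\rho-\eta)^N .
\]
\end{theorem}

In particular, degree $o(N)$ cannot lower the growth rate. If $\rho>1$, a bounded cost requires $d$ proportional to $N$, and the class then has at least $2^d$ parameters.

\begin{proof}
Fix $L\ge3n-1$, to be chosen at the end. For $\omega\in\OO^L$, let $\Gamma(\omega)$ and $\Pr[\omega]$ be the value of $\Gamma(L,0)$ and the probability of $\omega$ as an initial segment. For $W:\OO^L\to\R^{n\times n}$ put $\|W\|_*^2=\sum_\omega|W(\omega)|_F^2/\Pr[\omega]$. Define
\[
G=\sum_\omega\Pr[\omega]\,\Gamma(\omega)^\T\Gamma(\omega),\qquad W^0(\omega)=\Pr[\omega]\,G^{-1}\Gamma(\omega)^\T .
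\]
Then $\sum_\omega W^0(\omega)\Gamma(\omega)=I$ and $\|W^0\|_*^2=\tr G^{-1}\lesssim\rho^{-L}$. By Proposition \ref{rigid} we can choose $W^1$ so that
\begin{equation}\label{dual}
\sum_\omega W^1(\omega)\varphi(\omega)=0\quad(\varphi\in\mathcal A_L),\qquad
\sum_\omega(W^0+W^1)(\omega)\varphi(\omega)=0\quad(\varphi\in\mathcal C_L).
\end{equation}
Put $D=W^0+W^1$. The columns of $\Gamma$ lie in $\mathcal A_L$, so $\sum_\omega D(\omega)\Gamma(\omega)=I$.

First let $N=rL$, and cut the mode sequence into blocks $\omega_1,\dots,\omega_r$. Define the multilinear expression
\[
\langle W_1,\dots,W_r\rangle=\sum_{\omega_1,\dots,\omega_r}W_1(\omega_1)\cdots W_r(\omega_r)\,\Phi_N(\omega_1,\dots,\omega_r).
\]
With earlier blocks fixed, $\Phi_{kL}=\Gamma(\omega_k)\Phi_{(k-1)L}+\varphi(\omega_k)$, where the columns of $\varphi$ lie in $\mathcal C_L$. Summing over $\omega_r$, then $\omega_{r-1}$, and so on, we obtain $\langle D,\dots,D\rangle=I$.

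Expand each $D$ as $W^0+W^1$. We claim that every term with more than $d+2$ factors $W^1$ vanishes. Split \eqref{phi} into $\Gamma(N,0)$ and summands
\[
\Gamma(N,t+1)B_{\theta_t}\,f\,C_{\theta_i}\Gamma(i,0),
\]
where $f$ depends on at most $d$ modes. For each summand, some block $k$ that carries $W^1$ contains none of these modes and neither of the times $i,t$. With the other blocks fixed, the summand is then either constant in $\omega_k$ or of the form $M\Gamma(\omega_k)M'$. The same is true of $\Gamma(N,0)$. After multiplication on the left by $W_{k+1}\cdots W_r$, the columns lie in $\mathcal A_L$ as functions of $\omega_k$. The sum over $\omega_k$ vanishes by \eqref{dual}, which proves the claim.

The probability of the whole sequence is at least $p^r\prod_k\Pr[\omega_k]$. By the Cauchy--Schwarz inequality,
\[
|\langle W_1,\dots,W_r\rangle|_F^2\le p^{-r}\prod_k\|W_k\|_*^2\cdot\E|\Phi_N|_F^2 .
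\]
Put $\kappa=\max(1,\|W^1\|_*/\|W^0\|_*)$. At most $2^r$ terms survive, so
\[
1\le4^r\kappa^{2(d+2)}\big(p^{-1}\|W^0\|_*^2\big)^r\,\E|\Phi_N|_F^2 .
\]
Hence $\E|\Phi_{rL}|_F^2\ge\kappa^{-2(d+2)}(c\rho^L)^r$, with $c$ independent of $L$. Choose $L$ so that $c^{1/L}\rho\ge\rho-\eta$. For general $N$, apply this with $r=\lfloor N/L\rfloor$ and use \eqref{back} fewer than $L$ times. All remaining constants can be absorbed into $K$.
\end{proof}

\section{Illustration, Rotations and Packet Drops}

\paragraph{Rotations.} Let $n=2$, $n_u=1$ and $m=3$, with independent uniform modes and the state observed. Let $A_j$ be $2^{1/4}$ times the rotation by $2\pi j/3$, and let $B_j=e_1$. Condition (I) is clear. For (H), suppose that $e_2^\T A_jx=\mu\,e_2^\T x$ for all $j$. Since $\sum_jA_j=0$, the right side is zero, and then $x=0$.

Here $\rho=\sqrt2$. The optimal input cancels the first coordinate, and $\E(e_2^\T A_{\theta}x)^2=|x|^2/\sqrt2$. Thus $V_k(x)=2^{-k/2}|x|^2$, and Theorem \ref{main} gives
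\[
N^{-8}\,2^{N/2-T}\lesssim J_T(N)\le2\cdot2^{N/2-T}.
\]
A POB policy must remember about half of the horizon to keep the state bounded, so the program has at least $3^{N/2-O(\log N)}$ variables. The static law $u_t=-e_1^\T A_{\theta_t}x_t$ achieves $\E|x_N|^2=2\cdot2^{-N/2}$.

\paragraph{Packet drops.} Let $x_{t+1}=ax_t+\theta_tu_t$ and $y_t=x_t$, with $a\ne0$. The $\theta_t\in\{0,1\}$ are independent and equal $0$ with probability $q\in(0,1)$. Condition (H) fails, but a formula of the same shape holds:
\begin{equation}\label{drop}
J_T(N)=\frac{(a^2)^{N-T-1}\,(a^2q)^{T+1}}{1+(1-q)(N-T-1)} .
\end{equation}
Indeed, $v_t=a^tx_0$. So $a^{-N}\Phi_N$ ranges over the multilinear polynomials in $\theta$ with constant term $1$ whose monomials have index sets $S$ of diameter at most $T$. The span of these monomials has the orthonormal basis $\prod_{t\in S}(\theta_t-1+q)/\sqrt{q(1-q)}$. The squares of the basis functions at $\theta=0$ add up to
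\[
\sum_S\Big(\frac{1-q}{q}\Big)^{|S|}=q^{-(T+1)}\big(1+(1-q)(N-T-1)\big).
\]
The least second moment of an element with value $1$ at $\theta=0$ is the reciprocal of this sum, which proves \eqref{drop}. The static law $u_t=-ax_t$ achieves $(a^2q)^N$.

\section{Summary and Outlook}

For generic time-invariant plants with $m(n-n_u)>n$ and positive switching probabilities, purified-output policies cannot lower the mean-square growth rate with sublinear memory or degree. When such a plant is unstable, the polynomial-size programs of \cite{kl} become infeasible for any fixed bound on $\E|x_N|^2$ as the horizon grows. Our results do not exclude good performance under stage costs when the plant is stable or has been stabilized beforehand.

When $m-1$ divides $n_u$, and in particular for two modes, we have only the two bounds of Theorem \ref{main} and have not determined the exponent for $T$ proportional to $N$. We have also not optimized the polynomial factor or treated chains with forbidden transitions.

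Other ways of compressing the history may do better. In the undisturbed problem with the state observed, a static feedback is the POB policy with $H_0^t=K_{\theta_t}F_{\theta_{t-1}}\cdots F_{\theta_0}$, where $F_j=A_j+B_jK_j$. Each entry of the product of the $F$'s is a polynomial of degree $t$ in the $mn^2$ entries of $F_1,\dots,F_m$, with coefficients depending only on the modes. The entries of all these gains therefore lie in one space of dimension at most $mn^2(t+1)^{mn^2}$. For fixed $m$ and $n$, this shows that Theorem \ref{degree} cannot extend to all linear families of polynomial dimension. Such spaces are natural candidates for replacing windows.

\section{Appendices}

\subsection*{A1}

This appendix proves Proposition \ref{basic}.

\emph{Part (a).} If $\rho=0$, all sufficiently long products of the $A_j$ vanish. The $A_j$ then have a common null vector, contrary to (H). Hence $\rho>0$.

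A linear map that preserves a closed, pointed convex cone with nonempty interior has an eigenvector in the cone for its spectral radius \cite[Chapter 1]{bp}. So $\mathcal L(Q)=\rho Q$ for a nonzero positive semidefinite tuple $Q$. Since all $P_{ji}>0$,
\[
\ker Q_i=\{x:A_jx\in\ker Q_j\text{ for all }j\}.
\]
This subspace is independent of $i$ and invariant under every $A_j$, so it is zero by (I). Monotonicity gives $\mathcal L^k(I,\dots,I)_i\asymp\rho^kI$. The left side equals $\E[\Gamma(k,0)^\T\Gamma(k,0)]$ under the initial law $(P_{ji})_j$, which proves the first estimate.

The matrices $M_k(j)=\E[\Gamma(k,0)\Gamma(k,0)^\T\mathbf 1[\theta_k=j]]$ satisfy $M_0(j)=\pi_jI$ and $M_{k+1}(j)=\sum_iP_{ji}A_iM_k(i)A_i^\T$. This recursion and the adjoint of $\mathcal L$ are compositions of the same two maps in opposite orders, so they have the same spectral radius. The transposes $A_j^\T$ also satisfy (I), and the preceding argument gives the second estimate.

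\emph{Chains.} Fix real weights $c_1,\dots,c_m$. Call $w_0,\dots,w_k\in\R^n$ a \emph{chain} of $k$ steps if $A_jw_i-c_jw_{i+1}\in\im B_j$ for all $j$ and all $i<k$. Let $\mathcal V_k$ be the subspace of first vectors of such chains. These subspaces decrease, and $\mathcal V_{k+1}$ is determined by $\mathcal V_k$, so $\mathcal V_{n+1}=\mathcal V_n$. Choosing successors for a basis of $\mathcal V_n$ gives a linear map $Z:\mathcal V_n\to\mathcal V_n$ with
\begin{equation}\label{chain}
A_jw-c_jZw\in\im B_j\qquad(w\in\mathcal V_n,\ j\in\OO).
\end{equation}

\emph{Part (b).} Take all $c_j=1$. A complex eigenvector of $Z$ would violate (H), so $\mathcal V_n=0$. Thus the linear map sending $(w_0,\dots,w_n)$ to the residuals $A_jw_k-w_{k+1}$ modulo $\im B_j$ has its kernel inside $\{w_0=0\}$. So $w_0$ is a linear function of these residuals, which is \eqref{bezout}. Likewise, (H) with $\mu=0$ says that $x\mapsto(A_jx\bmod\im B_j)_j$ is injective. A left inverse gives the $Y_j$.

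\emph{Part (c).} The identity follows from (b), and the inequality from freezing. Iterating the inequality gives $\lambda_k\ge c^k$. The zero input gives $\Lambda_k\lesssim\rho^k$.

\emph{Part (d).} If $k\ge T$, then (a) and the Markov property give
\[
\E|x_k|^2\gtrsim\rho^{k-T}\E|x_T|^2\ge\rho^{k-T}\lambda_T|x_0|^2 .
\]
If $k<T$, replace the input by zero from time $k$ on. The modified trajectory satisfies $\lambda_T|x_0|^2\le\E|x_T|^2\lesssim\rho^{T-k}\E|x_k|^2$. \qed

\subsection*{A2}

This appendix proves Proposition \ref{generic}(a) and Proposition \ref{rigid}. Assume $m(n-n_u)>n$. We use the following standard dimension count over $\mathbb C$. If each point of a $k$-dimensional algebraic family imposes a condition of codimension greater than $k$, a generic object satisfies none of these conditions. Generically, the $A_j$ are invertible, the $B_j$ have full column rank, and $\bigcap_j\im B_j=0$. We establish three further generic properties.

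\medskip\noindent\textbf{(G1)} \emph{Condition (H) holds.}

The pairs $(\mu,[x])$, where $[x]$ is a line, form a family of dimension $n$. Given the $B_j$, each pair imposes $m(n-n_u)>n$ independent affine conditions on the $A_j$.

\medskip\noindent\textbf{(G2)} \emph{For $s\ge2n-1$, the constant $1$ and the entries of $\Gamma(s,0)$ are linearly independent functions on $\OO^s$.}

For $s=2n-1$ this is a maximal-rank condition, so one example suffices. Let $A_1$ be the cyclic shift and $A_2=e_1e_1^\T$. The words $A_1^aA_2^{s-a-b}A_1^b$ with $0\le a,b<n$ give all matrix units, and $A_2A_1A_2^{s-2}=0$. This proves independence. To pass from $s$ to $s+1$, freeze the last mode and use the invertibility of $A_j$.

A nontrivial common invariant subspace would give a linear relation among the entries of $\Gamma(s,0)$. So (G2) implies (I), and Proposition \ref{generic}(a) follows.

\medskip\noindent\textbf{(G3)} \emph{If $\im(A_jX_k-X_{k+1}A_j)\subseteq\im B_j$ for all $j$ and $0\le k<n$, then $X_0=\dots=X_n$ is a scalar matrix.}

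The linear system $A_jX_k+B_jU_{k,j}=X_{k+1}A_j$ always has the solution $X_k=I$, $U_{k,j}=0$. Having a one-dimensional solution space is therefore a maximal-rank condition, and again one example suffices.

Take each $A_j$ upper triangular, with distinct nonzero diagonal entries $a_j(1),\dots,a_j(n)$. Let $A_1$ be diagonal and let $A_2$ have a nonzero superdiagonal, so that the only common eigenline is spanned by $e_1$. Arrange also that $a_1(1)/a_1(l)\ne a_2(1)/a_2(l)$ for $l>1$. For these $A_j$ and generic $B_j$ we claim:
\begin{itemize}
\item[(i)] If $x\ne0$ and $(A_j-\mu a_j(l)I)x\in\im B_j$ for all $j$, then $l=1$, $\mu=1$ and $x\in\mathbb Ce_1$.
\item[(ii)] No $x$ satisfies $(A_j-a_j(1)I)x-a_j(1)e_1\in\im B_j$ for all $j$.
\end{itemize}
Requiring $\im B_j$ to contain a given nonzero vector is a condition of codimension $n-n_u$. In (i), the dimension count therefore excludes the pairs $(\mu,[x])$ for which all $m$ vectors are nonzero. There are only finitely many other pairs, because each $A_j$ has simple eigenvalues. Each of them is also excluded unless all $m$ vectors vanish, which is the stated case. In (ii) the vectors never vanish, because $a_j(1)$ is a simple nonzero eigenvalue with eigenvector $e_1$. The dimension count applies to the $n$-dimensional family of $x$.

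Consider the chains of Appendix A1 with weights $c_j=a_j(l)$. By (i) and \eqref{chain}, $\mathcal V_n=0$ for $l>1$. For $l=1$, the map $Z$ can have only the eigenvalue $1$, with eigenline spanned by $e_1$. By (ii) it has no Jordan chain, so $\mathcal V_n\subseteq\R e_1$. Since $\bigcap_j\im B_j=0$, a chain is determined by its first vector.

The first columns of the $X_k$ form a chain with $l=1$, so they all equal $\beta e_1$ for one $\beta$. Subtract $\beta I$ from every $X_k$. If the first $l-1$ columns vanish, triangularity shows that the $l$-th columns form a chain with weights $a_j(l)$, so they vanish too. This proves (G3).

\medskip\noindent\emph{Proof of Proposition \ref{rigid}.} Let $x_0=0$ and $x_L\in\mathcal A_L$. By \eqref{back}, $x_s\in\mathcal A_s$ for all $s\le L$. For $2n-1\le s\le L$ write
\[
x_s=b_s+\sum_{l=1}^nX_s^l\,\Gamma(s,0)e_l,
\]
with constant vectors $b_s$ and matrices $X_s^l$. We have $A_jx_s-x_{s+1}|_{\theta_s=j}\in\im B_j$ on every mode path. Comparing coefficients by (G2) gives, for $2n-1\le s<L$,
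\[
A_jb_s-b_{s+1}\in\im B_j,\qquad \im(A_jX_s^l-X_{s+1}^lA_j)\subseteq\im B_j .
\]
There are at least $n$ such steps. By \eqref{bezout}, $b_{2n-1}=0$, and then all $b_s=0$ because $\bigcap_j\im B_j=0$. By (G3), $X_s^l=\beta_lI$ independently of $s$. Thus $x_L=\Gamma(L,0)\beta$ is also the terminal state of the uncontrolled trajectory from $\beta=(\beta_1,\dots,\beta_n)^\T$. By \eqref{back} the terminal state determines the initial state. So $\beta=x_0=0$ and $x_L=0$. \qed

\subsection*{A3}

This appendix constructs the eigenvector used in Theorem \ref{exact}. We may assume (I), (H), and that the $B_j$ have full column rank.

For $\epsilon>0$, send a tuple $Q$ to $(\mathcal R(Q)_i+\epsilon I)_i$, normalized to have total trace $1$. For small enough $\epsilon'>0$, this map preserves the compact convex set of tuples with total trace $1$ and all $Q_i\succeq\epsilon'I$. Brouwer's theorem gives positive definite $Q^\epsilon$ and $\rho_\epsilon>0$ with
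\[
\mathcal R(Q^\epsilon)_i+\epsilon I=\rho_\epsilon Q_i^\epsilon .
\]
If $\lambda$ is the smallest eigenvalue among the $Q_j^\epsilon$, then $\mathcal R(Q^\epsilon)_i\gtrsim\lambda I$ because $\lambda_1>0$. Hence $\rho_\epsilon\ge c$. Along a sequence $\epsilon\to0$ we have $\rho_\epsilon\to\rho_*>0$, $Q^\epsilon\to Q\ne0$ and $\mathcal S_j(Q_j^\epsilon)\to S_j$. The limits satisfy
\[
\rho_*Q_i=\sum_jP_{ji}A_j^\T S_jA_j,\qquad 0\preceq S_j\preceq Q_j,\qquad S_jB_j=0,\qquad \operatorname{rank}(Q_j-S_j)\le n_u .
\]
Put $\mathcal W_j=\im S_j$. All the $Q_i$ have the same range $\mathcal W=\sum_jA_j^\T\mathcal W_j$. With $k=\dim\mathcal W\ge1$ and $k_j=\dim\mathcal W_j$, we get
\[
\mathcal W_j\subseteq\mathcal W,\qquad A_j^\T\mathcal W_j\subseteq\mathcal W,\qquad B_j^\T\mathcal W_j=0,\qquad k_j\ge k-n_u,\qquad \sum_jk_j\ge k .
\]
If $k=n$, then $Q$ is positive definite, and $\mathcal R(Q)=\rho_*Q$ by continuity.

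It remains to exclude $k<n$ for generic plants. For given dimensions, the tuples $(\mathcal W,\mathcal W_1,\dots,\mathcal W_m)$ with $\mathcal W_j\subseteq\mathcal W$ form a family of dimension $k(n-k)+\sum_jk_j(k-k_j)$. Each tuple imposes $\sum_jk_j(n-k+n_u)$ independent linear conditions on the plant. The plants that admit such a tuple therefore have codimension at least
\[
(n-k)\Big(\sum_jk_j-k\Big)+\sum_jk_j(k_j+n_u-k).
\]
Both terms are nonnegative. If both vanish, then $\sum_jk_j=k$ and each $k_j$ is $0$ or $k-n_u$. Some $k_j$ is positive, so $k>n_u$, and the inequality $k_j\ge k-n_u$ forces every $k_j=k-n_u$. Hence $(m-1)k=mn_u$, which implies that $m-1$ divides $n_u$. This is excluded, so the codimension is positive for each of the finitely many choices of dimensions. \qed

\end{document}
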